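# Exact limit laws for conjugate gradient versus randomized coordinate descent on power-law spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem 2.4 of a recent Simons workshop collection asks how conjugate gradient (CG) and randomized coordinate descent (RCD) compare on an $n\times n$ system with eigenvalues $j^{-p}$, Haar eigenvectors and a uniformly random solution. Chen, Liu, He and Dong determined when the ratio of RCD epochs to CG steps tends to zero. For $p\le1$ their rates are upper bounds that decay more slowly than any power of $n$. We determine the leading asymptotics of both stopping times, in exact arithmetic, for every fixed $p>0$ and every fixed relative squared energy error $\epsilon\in(0,1)$. For $p<1$ and $\epsilon$ below an explicit floor, the ratio is asymptotic to a constant times $n^{-p/(p+2)}$. For $p=1$ it has order $n^{-\epsilon/(2-\epsilon)-(1-\epsilon)/3}\log n$, and the prefactor is an explicit multiple of a power of an exponential random variable. We also identify the limit law in all remaining cases, including the critical boundary.

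## 1 Introduction

Krylov methods and row-sampling methods spend a pass over a matrix in different ways. CG [9] uses it to raise the degree of a residual polynomial by one. RCD [8, 11] uses it to make $n$ cheap local corrections, which together form one epoch. Problem 2.4 of [1] asks which is the better use in a model with polynomially decaying eigenvalues.

Chen, Liu, He and Dong [4, Theorem 1] gave a phase diagram for the ratio $\rho_n$ of RCD epochs to CG steps. For $p<1$ they found a floor $F(p)$ such that $\rho_n\to0$ in probability exactly when $\epsilon<F(p)$. For $p\ge1$ they showed that $\rho_n\to0$ for all $\epsilon$. Their theorem does not determine the size of $\rho_n$. Below the floor their upper bound decays more slowly than $1/\log n$, and they report that a proposed polynomial rate could not be justified. At $\epsilon=F(p)$, for some $p$, their result allows $\rho_n$ to be vanishingly small with positive probability.

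In this paper we find, for each fixed pair $(p,\epsilon)$, a normalization under which $\rho_n$ has a positive finite limit in distribution, and we identify that limit (Theorem 1).

**Contributions.**

1. For $0<p<1$, we show that the number of RCD epochs converges to a constant. Below the floor, the number of CG steps is asymptotic to $c\,n^{p/(p+2)}$, with $c$ determined by an extremal problem for entire functions.
2. For $p=1$, we obtain closed-form random asymptotics for both methods. The sampling noise of RCD changes its exponent.
3. We obtain limit laws at and above the floor, and for $p>1$. In particular, $\rho_n$ has exact order one on the whole critical boundary.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the theorem and a proof sketch, and Section 5 draws consequences. Appendices A and B contain the proofs.

## 2 Related work

**The CG versus RCD problem.** The closest work is [4], which the August 2026 update of [1] records as its reference for this problem. We take from [4] the polynomial reduction, the measure $\nu_p$ and its floor, the Hilbert-space process for $p>1$, and the use of Schur complements at the critical boundary. The proofs below do not depend on the estimates of [4].

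**CG on discrete spectra.** Velikanov and Yarotsky [15], building on work of Nemirovskii, Polyak and Hanke, study infinite-dimensional problems with eigenvalues $O(j^{-p})$. They show that $d$ steps of CG resolve the spectral scale $d^{-(p+2)}$, and that this is sharp for suitably constructed examples. This scale suggests our exponent $p/(p+2)$, but it gives neither a lower bound nor a constant for the present model.

Our comparison measure is a constrained equilibrium measure in the sense of Rakhmanov [14] and of Kuijlaars and Van Assche [10]. Beckermann and Kuijlaars [2] applied such measures to CG, and the representation as a mixture of arcsine laws follows [3]. That theory describes errors on an exponential scale, whereas we need limits of errors of order one. For this we pass to entire functions by a normal-family argument, in the spirit of Lubinsky [12]. Limits of CG halting times for Wishart matrices appear in [5].

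**Dynamics of random projections.** Paquette, Lee, Pedregosa and Paquette [13] derived a Volterra equation for stochastic gradient descent on invariant least-squares problems with a bounded limiting spectrum. Our equation for $p<1$ is of the same type, although here the normalized spectrum is unbounded. De Sa, Ahle, Bulatov and Ré [6] treat Kaczmarz iterations under a power-law condition at the lower spectral edge. The second-moment operator in Appendix B is a standard tool; see, for example, [7].

## 3 Framework

### 3.1 The model

Let $\lambda_j=j^{-p}$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $H=\operatorname{tr}\Lambda$. Let $A=U\Lambda U^*$ with $U$ Haar unitary, and let $z$ be an independent uniform unit vector in $\mathbb C^n$. Both methods solve $Ax=Az$ from $x_0=0$ in exact arithmetic. CG is unpreconditioned. At each step RCD draws an independent index $i$ with probability $\pi_i=A_{ii}/H$ and changes the $i$th coordinate so that the $i$th equation holds.

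Let $T_{\rm CG}$ and $T_{\rm RCD}$ be the first steps at which $\|x_t-z\|_A^2\le\epsilon\|z\|_A^2$, and put
$$\rho_n=\frac{T_{\rm RCD}/n}{T_{\rm CG}}.$$

Both times are unchanged when $z$ is rescaled. We therefore take $U^*z=(g_1,\dots,g_n)$, where $g_1,g_2,\dots$ is a single sequence of independent standard complex Gaussians, independent of $U$. The variables $E_j=|g_j|^2$ are independent standard exponentials.

### 3.2 Spectral form of the two methods

By the optimality property of CG, $T_{\rm CG}$ is the least $d$ for which $M_{d,n}\le\epsilon$, where
$$M_{d,n}=\min_{\deg q\le d,\ q(0)=1}\frac{\sum_{j\le n}\lambda_jE_j\,q(\lambda_j)^2}{\sum_{j\le n}\lambda_jE_j}\tag{1}$$
and $q$ ranges over real polynomials.

For RCD put $v_t=\Lambda^{1/2}U^*(z-x_t)$. Let $P_i$ be the orthogonal projection onto $a_i=\Lambda^{1/2}U^*e_i$, and let $i_0,i_1,\dots$ be the sampled indices. Then
$$v_{t+1}=(I-P_{i_t})v_t,\qquad \sum_i\pi_iP_i=\Lambda/H,\qquad V_t:=\|v_t\|^2=\|x_t-z\|_A^2.\tag{2}$$

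## 4 The open problem and its resolution

### 4.1 Overview

| Regime | Result of [4] for $\rho_n$ | Theorem 1 |
|---|---|---|
| $p<1$, $\epsilon<F(p)$ | $O_{\mathbb P}(1/\ell_n)$ if $\ell_n\log(1+\ell_n)=o(\log n)$ | constant times $n^{-p/(p+2)}$ |
| $p<1/3$, $\epsilon>F(p)$ | bounded below | limit of order one |
| $p<1/3$, $\epsilon=F(p)$ | bounded below with positive probability (probability tending to one for some $p$) | limit law of order one |
| $p=1$ | $O_{\mathbb P}(\log n/\ell_n)$ if $\ell_n=n^{o(1)}$ | limit law at scale $n^{-\frac{\epsilon}{2-\epsilon}-\frac{1-\epsilon}3}\log n$ |
| $p>1$ | $O_{\mathbb P}(1/n)$ | limit law at scale $1/n$ |

### 4.2 Limiting quantities and the theorem

**The CG profile for $p<1$.** Let $\nu_p(dy)=\frac{1-p}{p}y^{-1/p}dy$ on $[1,\infty)$, and let $K$ be the largest integer with $(2K+1)p<1$. For $0\le k\le K$ set
$$F_k(p)=\min_{\deg r\le k,\ r(0)=1}\int r^2d\nu_p=\prod_{a=1}^k\Big(\frac{ap}{1-(a+1)p}\Big)^2 .$$
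The product formula is Cauchy's determinant identity for the Gram matrix $\big(\frac{1-p}{1-(a+a'+1)p}\big)_{a,a'}$. Thus $1=F_0>\dots>F_K=:F(p)$. In particular $F(p)=1$ for $p\ge1/3$.

For $\tau\ge0$, let $\mathcal E_\tau$ consist of the real entire functions $f$ such that $f(0)=1$, $f$ is polynomially bounded on $[0,\infty)$, and $s\mapsto f(s^2)$ has exponential type at most $\tau$. Define
$$\Phi_p(\tau)=\inf_{f\in\mathcal E_\tau}\int f^2d\nu_p,\qquad I_p=\int_0^1\frac{du}{\sqrt{1-u^p}}.$$
Proposition 6 shows that $\Phi_p$ decreases continuously and strictly from $F(p)$ to $0$. For $\epsilon<F(p)$ put
$$c(p,\epsilon)=I_p^{\,p/(p+2)}\Big(\frac{p+2}{4}\,\Phi_p^{-1}(\epsilon)\Big)^{2/(p+2)}.$$

**The RCD profile for $p<1$.** Define distribution functions on $[0,\infty)$ by
$$\Psi(x)=1-\int e^{-2(1-p)xy}\,\nu_p(dy),\qquad D=\sum_{m\ge1}2^{-m}\Psi^{*m}.$$
The function $D$ is continuous and strictly increasing. Let $\theta=\theta(p,\epsilon)$ be the solution of $D(\theta)=1-\epsilon$.

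**The threshold variable.** Suppose $\epsilon=F_k(p)$ with $1\le k\le K$, and put $\alpha=(2k+1)p$. When $\alpha>1/2$, let $Z_0=\zeta(\alpha)+\sum_jj^{-\alpha}(E_j-1)$, where $\zeta$ is the Riemann zeta function. We define an integer random variable $T_*$ as follows.

- If $\alpha+p\le1$, then $T_*\in\{k,k+1\}$. The probability that $T_*=k$ is $1/2$ when $\alpha\le1/2$, and is $\mathbb P(Z_0\le0)$ otherwise.
- If $\alpha+p>1$, then $T_*=k+\min\{l\ge0:Z_l\le0\}$, where
$$Z_l=Z_0+\min_{\deg\phi\le l,\ \phi(0)=1}\sum_{j\ge1}j^{-\alpha}E_j\big(\phi(j^{-p})^2-1\big).$$

**The case $p=1$.** Let $\gamma$ be Euler's constant and put $W=\exp\big(-\gamma-\sum_j(E_j-1)/j\big)$. The sum $\sum_{j\le n}E_j/j$ has the law of the maximum of $n$ independent exponentials, so $W$ is a standard exponential variable.

**The case $p>1$.** Let $T^\infty_{\rm CG}$ be defined by (1) with $n=\infty$. Start from $v_0=(\sqrt{\lambda_j}g_j)_j\in\ell^2$ and project successively onto the orthogonal complements of independent random vectors. These vectors are independent of $v_0$, and each has the law of $v_0$ biased by its squared norm. Let $T^\infty_{\rm RCD}$ be the first time at which the squared norm is at most $\epsilon\|v_0\|^2$.

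We write $X_n\sim_{\mathbb P}Y_n$ when $X_n/Y_n\to1$ in probability.

**Theorem 1 (Limit laws for CG and RCD).** *Fix $p>0$ and $\epsilon\in(0,1)$, and let $n\to\infty$.*

*(1) If $0<p<1$, then $T_{\rm RCD}\sim_{\mathbb P}\theta n$. Moreover:*

- *(a) If $\epsilon<F(p)$, then*
$$T_{\rm CG}\sim_{\mathbb P}c(p,\epsilon)\,n^{p/(p+2)},\qquad \rho_n\sim_{\mathbb P}\frac{\theta(p,\epsilon)}{c(p,\epsilon)}\,n^{-p/(p+2)}.$$
- *(b) If $F_k(p)<\epsilon<F_{k-1}(p)$ with $1\le k\le K$, then $T_{\rm CG}\to k$ and $\rho_n\to\theta/k$ in probability.*
- *(c) If $\epsilon=F_k(p)$ with $1\le k\le K$, then $T_*$ is almost surely finite, $T_{\rm CG}\Rightarrow T_*$ and $\rho_n\Rightarrow\theta/T_*$.*

*(2) If $p=1$, put $b=\epsilon/(2-\epsilon)$ and $b'=\epsilon/(2-\epsilon)^2$. Then*
$$T_{\rm CG}\sim_{\mathbb P}\Big(\tfrac92e^{-2\gamma}W^\epsilon n^{1-\epsilon}\Big)^{1/3},\qquad T_{\rm RCD}\sim_{\mathbb P}\tfrac12e^{-\gamma(1+b-b')}W^{b'}n^{1-b}\log n,$$
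*and hence*
$$\rho_n\sim_{\mathbb P}36^{-1/3}e^{-\gamma(1/3+b-b')}\,W^{b'-\epsilon/3}\,n^{-b-(1-\epsilon)/3}\log n.$$

*(3) If $p>1$, then $T^\infty_{\rm CG}$ and $T^\infty_{\rm RCD}$ are almost surely finite, $(T_{\rm CG},T_{\rm RCD})\Rightarrow(T^\infty_{\rm CG},T^\infty_{\rm RCD})$, and $n\rho_n\Rightarrow T^\infty_{\rm RCD}/T^\infty_{\rm CG}$.*

### 4.3 Proof sketch

First, we place $d$ zeros according to an explicit measure. About $d/I_p$ of them sit on the largest eigenvalues, and the rest control the remaining spectrum. Near the origin the resulting polynomial resembles $\sin\sqrt y/\sqrt y$, where $y$ is the eigenvalue multiplied by a constant times $d^{p+2}$.

Second, we move these zeros onto eigenvalues and interpolate there. This shows that every residual polynomial with bounded error is close to a member of $\mathcal E_1$. Conversely, the sampling theorem shows that $\mathcal E_1$ can be approximated by residual polynomials. So (1) converges to an extremal problem, which for $p=1$ is solved by a Bessel function.

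Third, we compare RCD with its mean iterate. Each unit of energy removed by RCD reappears as one unit of noise, distributed over the spectrum like the initial error. This gives the renewal equation $2D=\Psi+\Psi*D$.

Finally, at $p=1$ the initial energy is about $\log n$, so the prefactor requires control of $V_t$ to within $o(1)$. An exact identity for the energy removed through each coordinate provides this accuracy.

## 5 Discussion

A positive limiting ratio does not mean that CG is cheaper. In case (1b), CG wins if $\theta>k$ and loses if $\theta<k$, and both occur. For fixed $p<1/3$ and $\epsilon$ near $1$, we have $k=1$ and $\theta$ near $0$. For fixed $\epsilon$ and $p\downarrow0$, we have $F_1(p)\to0$ and $D(x)\to1-e^{-x}$. Then $k=1$ and $\theta\to\log(1/\epsilon)$, so CG wins for small $p$ when $\epsilon<1/e$.

At $p=1$, the mean RCD iterate reaches the tolerance after $n^{1-\epsilon+o(1)}$ steps. The algorithm itself needs $n^{2(1-\epsilon)/(2-\epsilon)+o(1)}$ steps. Treating RCD as a spectral filter therefore gives the wrong exponent. Both stopping times have random prefactors, and their randomness cancels in $\rho_n$ exactly when $\epsilon=2-\sqrt3$.

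The theorem concerns fixed parameters and gives no error terms. The function $\Phi_p$ is characterized variationally, and we do not have a closed form for it. Finite precision and preconditioning are not covered.

## Appendix A. Proof details for conjugate gradient

By the law of the iterated logarithm and the Borel–Cantelli lemma, almost surely
$$\sum_{j\le l}(E_j-1)=O(l^{2/3}),\qquad \inf_jj^2E_j>0.\tag{A.1}$$
In Sections A.1–A.4 we fix such a sequence and $0<p\le1$. Constants may depend on both, but not on $d$ or $n$.

We use three classical facts [16]. Let $G$ be entire of exponential type at most $\tau$.

- If $G$ is bounded on $\mathbb R$, then $G(s)=O(e^{\tau|\operatorname{Im}s|})$.
- If $\tau=0$ and $G$ is polynomially bounded on $\mathbb R$, then $G$ is a polynomial.
- If $\tau=1$ and $G\in L^2(\mathbb R)$, then $G(s)=\sum_{k\in\mathbb Z}G(\pi k)\operatorname{sinc}(s-\pi k)$ uniformly on horizontal strips, where $\operatorname{sinc}s=\sin s/s$.

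### A.1 The comparison measure

For an integer $d\ge1$ put
$$\beta=\Big(\frac{4d}{p+2}\Big)^2,\qquad N=\frac{\beta^{1/p}d}{I_p},\qquad y_j=\Big(\frac Nj\Big)^p,\qquad \beta(t)=\beta\,(d/t)^p.$$
We call the rescaled eigenvalues $y_j$ *nodes*. Note that $\int_0^d\beta(t)^{-1/2}dt=1/2$.

Let $\omega_x$ be the arcsine law on $[0,x]$, and define
$$\mu=\int_0^d\omega_{\beta(t)}\,dt,\qquad \mathcal G(z)=\int\log|1-z/y|\,\mu(dy).$$
For $1\le k<d$ define $\xi_k$ by $\mu([0,\xi_k])=k$, and put $\xi_d=\infty$.

**Lemma 2 (Comparison measure).**

*(i) Each interval $[\xi_k,\xi_{k+1})$ contains a node. The nodes $y_j\ge\beta$ are those with $j\le d/I_p$, and they satisfy $y_j=\xi_{d-j}$.*

*(ii) We have $\mu([0,y])\le\sqrt y/2$, $\xi_k\ge4k^2$ and $\xi_{k+1}-\xi_k\ge ck$. For fixed $k$, $\xi_k\to\pi^2k^2$ as $d\to\infty$.*

*(iii) For all $z\in\mathbb C$, $0\le\mathcal G(z)\le\operatorname{dist}(z,[0,\beta])^{1/2}$.*

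*Proof.* Let $\sigma=\int_0^\infty\omega_{\beta(t)}dt$. Then $\mu\le\sigma$, with equality on $[\beta,\infty)$. The substitution $t=NI_py^{-1/p}u$ gives
$$\sigma([y,\infty))=Ny^{-1/p}\cdot\frac{2I_p}\pi\int_0^1\arccos(u^{p/2})\,du=Ny^{-1/p}.$$
Indeed, in terms of the beta function, $I_p=\frac1p\mathrm B(\frac1p,\frac12)$ and the last integral is $\frac12\mathrm B(\frac1p+\frac12,\frac12)$. Thus the nodes are the points where $\sigma([y,\infty))$ is a positive integer. This proves (i).

For $y\le x$ we have $\omega_x([0,y])=\frac2\pi\arcsin\sqrt{y/x}$. Hence $\mu([0,y])\le\sqrt y/2$ for all $y$, and $\mu([0,y])\to\sqrt y/\pi$ as $d\to\infty$. The density of $\mu$ is at most $C/\sqrt y$. For $y\le\beta/2$ this follows from the arcsine density, and for $y\ge\beta/2$ it follows from $\mu\le\sigma$. These facts give (ii).

Finally, $\int\log|1-z/y|\,\omega_x(dy)$ is the Green function $G_x(z)\ge0$ of $[0,x]$ with pole at infinity. It satisfies $|z|+|z-x|=x\cosh G_x(z)$. Since $\cosh u\ge1+u^2/2$, we get $G_x(z)\le2(\operatorname{dist}(z,[0,x])/x)^{1/2}$. Integrating over $x=\beta(t)\ge\beta$ proves (iii). ∎

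**Lemma 3 (Discretization).** *Let $x_k\ge1$ be finitely many points whose counting function differs from $\mu([0,y])$ by at most a constant $C_1$. Put $\Omega(z)=\prod_k(1-z/x_k)$. There is $C$, depending only on $C_1$, such that*
$$|\Omega(z)|,\ \Big|\frac{\Omega(z)}{z-x_k}\Big|\le(2+|z|)^Ce^{\operatorname{dist}(z,[0,\beta])^{1/2}}\qquad(z\in\mathbb C).$$
*If the points are at least $1$ apart, then also $|\Omega'(x_k)|\ge(2+x_k)^{-C}$.*

*Proof.* Let $\delta(y)$ be the counting function minus $\mu([0,y])$. For $|\operatorname{Im}z|\ge1$, integration by parts gives
$$\log|\Omega(z)|-\mathcal G(z)=-\int_0^\infty\delta(y)\operatorname{Re}\frac{z}{y(y-z)}\,dy=O(\log(2+|z|)).$$
To obtain the bound, use $|\delta(y)|\le\sqrt y/2$ on $(0,1)$. On $(1,2|z|)$ bound the kernel by $1/y+1/|y-z|$, and beyond that by $2|z|/y^2$.

The modulus of a real-rooted polynomial increases with $|\operatorname{Im}z|$. Lemma 2(iii) therefore gives both upper bounds in the whole plane. For separated points,
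$$\frac{|\Omega(x_k+i)|}{|\Omega'(x_k)|}=\prod_{l\ne k}\big(1+(x_l-x_k)^{-2}\big)^{1/2}\le\prod_{m\ge1}(1+m^{-2})<4.$$
The lower bound now follows from $\mathcal G\ge0$. ∎

### A.2 Passage to entire functions

For $a\ge1$ write $\|q\|_a^2=N^{-1}\sum_{y_j\ge a}y_jE_j\,q(y_j)^2$.

**Lemma 4 (Growth bound).** *Fix $a\ge1$. For all large $d$ and all real polynomials $q$ of degree at most $d$,*
$$|q(z)|\le C\|q\|_a(2+|z|)^Ce^{\operatorname{dist}(z,[0,\beta])^{1/2}}.$$
*Consequently, as $d\to\infty$, any sequence with $q(0)=1$ and $\|q\|_a$ bounded has a subsequence that converges locally uniformly to a member of $\mathcal E_1$.*

*Proof.* Normalize $\|q\|_a=1$. By Lemma 2(ii), fix $k_0$ such that $\xi_k\ge a+2$ and $\xi_{k+1}-\xi_k\ge2$ for $k\ge k_0$.

For $k_0\le k<d$, let $\mathcal W_k$ be the set of nodes in $[\xi_k,\xi_k+1]$. If there are none, let it consist of the first node above $\xi_k$. By Lemma 2(i), $\mathcal W_k\subset[\xi_k,\xi_{k+1})$. Choose $x_k\in\mathcal W_k$ minimizing $|q|$.

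The points $x_k$ are at least $1$ apart. This is clear when $x_k\le\xi_k+1$. Otherwise the gap between nodes just below $x_k$ exceeds $1$, and these gaps increase with $y$.

We claim that
$$N^{-1}\sum_{y_j\in\mathcal W_k}y_jE_j\ge c\,\xi_k^{-C}.$$
If $\xi_k^{1+1/p}\le N^{1/4}$, the window contains at least $cN\xi_k^{-1-1/p}\ge cN^{3/4}$ consecutive indices $j\le N$, and the first part of (A.1) proves the claim. Otherwise $N\le\xi_k^C$, and by the second part of (A.1) a single node contributes at least $cN^{-3}$. It follows that $|q(x_k)|\le Cx_k^C$. Lemma 3, with $C_1=k_0+1$, then gives
$$|q(x_k)/\Omega'(x_k)|\le Cx_k^{C_2}$$
for some constant $C_2$.

Fix an integer $L>\max(k_0,C_2+1)$ and $L$ disjoint nondegenerate closed intervals in $[a,a+1]$. By (A.1), each contains a node $x'_l$ with $|q(x_l')|\le C$. Put $\Xi(z)=\prod_l(z-x_l')$. We now have more than $d$ distinct points, so Lagrange interpolation gives
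$$q(z)=\sum_k\frac{q(x_k)}{\Omega'(x_k)\Xi(x_k)}\frac{\Omega(z)\Xi(z)}{z-x_k}+\sum_l\frac{q(x'_l)}{\Omega(x'_l)\Xi'(x'_l)}\frac{\Omega(z)\Xi(z)}{z-x'_l}.$$
Since $x_k\ge\max(a+2,4k^2)$, we have $|\Xi(x_k)|\ge cx_k^L$ and $|\Omega(x'_l)|\ge c$. The coefficients are therefore absolutely summable, uniformly in $d$. Lemma 3 proves the bound, and Montel's theorem gives the last assertion. ∎

We need two functionals on $\mathcal E_1$:
$$\mathcal I_a(f)=\int_a^\infty f(y)^2y^{-1/p}dy\quad(a>0),\qquad \mathcal J(f)=\int_0^\infty\big(f(y)^2-\mathbf 1_{y<1}\big)\frac{dy}y.$$

**Lemma 5 (Approximation).** *There is a class $\mathcal R\subset\mathcal E_1$ of functions bounded on $[0,\infty)$ with the following properties.*

*(i) Each $f\in\mathcal R$ is the locally uniform limit of polynomials $q_d$ with $\deg q_d\le d$, $q_d(0)=1$ and $|q_d(y_j)|\le C/(1+y_j)$ for all $j$.*

*(ii) Each of $\mathcal I_a$ and $\mathcal J$ has the same infimum over $\mathcal R$ as over $\mathcal E_1$.*

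*Proof.* Let $\Omega_d(y)=\prod_{k<d}(1-y/\xi_k)$. By Lemma 2(ii), $\Omega_d\to\operatorname{sinc}\sqrt y$ locally uniformly. By Lemma 3, there is an integer $L\ge1$ with $|\Omega_d(y)|\le(2+y)^{L-1}$ on $[0,\beta]$ for all $d$. Let $\mathcal R$ consist of the functions
$$f(y)=\frac{R(y)\operatorname{sinc}\sqrt y}{\prod_{k\le l}(1-y/\pi^2k^2)},\qquad l\ge L,\quad \deg R\le l-L,\quad R(0)=1,$$
with $R$ a real polynomial.

For (i), take $q_d=R\,\Omega_d/\prod_{k\le l}(1-y/\xi_k)$. It is $O(1/(1+y))$ on $[0,\beta]$. For large $d$ it vanishes at every node above $\beta$, by Lemma 2(i) and $I_p>1$.

For (ii), take $f\in\mathcal E_1$ and put
$$f_\eta(y)=f((1-\eta)^2y)\,\operatorname{sinc}^m(\eta\sqrt y/m),$$
with $m$ so large that $f_\eta(y)=O(y^{-L-1})$. Then $f_\eta\in\mathcal E_1$ and $|f_\eta(y)|\le|f((1-\eta)^2y)|$ for $y\ge0$. A change of variables shows that, as $\eta\downarrow0$, the upper limit of either functional at $f_\eta$ is at most its value at $f$.

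Apply the sampling formula to the even function $G(s)=f_\eta(s^2)\prod_{k\le L}(1-s^2/\pi^2k^2)$. Its symmetric partial sums, divided by the same product, belong to $\mathcal R$ as functions of $y=s^2$. They converge to $f_\eta$ locally uniformly and are uniformly $O(y^{-L})$ on $[1,\infty)$. Both functionals therefore converge along them. ∎

### A.3 Below the floor

Let $p<1$ and $Y_j=(n/j)^p$. Let $\mu_n$ be the probability measure proportional to $\sum_{j\le n}Y_jE_j\delta_{Y_j}$. Then $M_{d,n}$ is the minimum of $\int r^2d\mu_n$ over $\deg r\le d$, $r(0)=1$.

By (A.1) and summation by parts, $\mu_n\to\nu_p$ weakly, and the moments of order at most $2K$ converge. Hence
$$M_{k,n}\to F_k(p)\qquad(0\le k\le K).\tag{A.2}$$
The nodes of Section A.1 are $y_j=\tau_n^2Y_j$, where
$$\tau_n=(N/n)^{p/2}=\frac4{p+2}I_p^{-p/2}d^{1+p/2}n^{-p/2}.$$

**Proposition 6 (CG profile).** *Let $p<1$. If $d=d_n\ge K$ and $\tau_n\to\tau\in[0,\infty)$ along a sequence of values of $n$, then $M_{d,n}\to\Phi_p(\tau)$ along that sequence. The function $\Phi_p$ is continuous and strictly decreasing, with $\Phi_p(0)=F(p)$ and $\Phi_p(\infty)=0$.*

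*Proof.* Suppose $\tau>0$. The minimizers $r_n$ satisfy $\int r_n^2d\mu_n\le1$. In the variable $y=\tau_n^2Y$, this bounds their norm $\|\cdot\|_a$ with $a=\tau^2+1$. Take a subsequence realizing the lower limit of $M_{d,n}$. By Lemma 4 and rescaling, a further subsequence of $r_n$ converges locally uniformly to some $f\in\mathcal E_\tau$. Thus
$$\liminf M_{d,n}\ge\int f^2d\nu_p\ge\Phi_p(\tau).$$
For the upper bound, insert $q_d(\tau_n^2Y)$ from Lemma 5(i). These polynomials are uniformly bounded on the support of $\mu_n$, so the integrals converge. Lemma 5(ii) then gives $\limsup M_{d,n}\le\Phi_p(\tau)$. This also shows that the infimum is attained.

Suppose $\tau=0$. The class $\mathcal E_0$ consists of polynomials, and a polynomial lies in $L^2(\nu_p)$ exactly when its degree is at most $K$. So $\Phi_p(0)=F(p)$, and (A.2) gives the upper bound. For the lower bound, apply Lemma 4 to the same minimizers, using larger degrees whose scale tends to an arbitrary $\tau'>0$. Every limit lies in every $\mathcal E_{\tau'}$, hence in $\mathcal E_0$.

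For continuity, let $\tau^{(m)}\to\tau$. Choose increasing $n_m$ and degrees $d_m\ge K$ whose scale is within $1/m$ of $\tau^{(m)}$ and for which $|M_{d_m,n_m}-\Phi_p(\tau^{(m)})|\le1/m$. The first assertion gives $\Phi_p(\tau^{(m)})\to\Phi_p(\tau)$.

Multiplying a minimizer by $\cos(\eta\sqrt y)$ gives a member of $\mathcal E_{\tau+\eta}$ with strictly smaller norm. This proves strict monotonicity. Testing with $\operatorname{sinc}(\tau\sqrt y)$ shows that $\Phi_p(\infty)=0$. ∎

### A.4 The logarithmic case

**Proposition 7 (CG at $p=1$).** *Let $p=1$, $d\to\infty$ and $d^3=o(n)$. Then*
$$M_{d,n}\sum_{j\le n}\frac{E_j}j=\log\frac{9n}{2d^3}-2\gamma+o(1).$$

*Proof.* Here $I_1=2$, $N=8d^3/9$ and $y_j=N/j$. By (A.1), $\sum_{N<j\le n}E_j/j=\log(n/N)+o(1)$. It suffices to show that the minimum of
$$\mathcal J_n(q)=\sum_{j\le n}\frac{E_j}j\big(q(y_j)^2-\mathbf 1_{y_j<1}\big),\qquad \deg q\le d,\quad q(0)=1,$$
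tends to $2\log2-2\gamma$.

By (A.1), the measure $\sum_{j\le n}(E_j/j)\delta_{y_j}$ converges to $dy/y$ on compact subsets of $(0,\infty)$. Also
$$\sum_{y_j<\eta}\frac{E_j}jy_j\le C\eta\qquad(0<\eta\le1).\tag{A.3}$$
So if $q_d\to f$ locally uniformly and $q_d(0)=1$, the part of $\mathcal J_n(q_d)$ over any bounded interval converges to the corresponding part of $\mathcal J(f)$. For the polynomials of Lemma 5(i), the part over $y>R$ is $O(1/R)$. Hence $\limsup\min\mathcal J_n\le\inf_{\mathcal E_1}\mathcal J$.

For a minimizer $q$, Lemma 4 and Cauchy's estimate give $|q(y)-1|\le Cy\|q\|_1$ on $[0,1]$. Using $1-q^2\le2|q-1|$ and (A.3),
$$\|q\|_1^2\le\mathcal J_n(q)+C\|q\|_1\le C+C\|q\|_1.$$
Thus $\|q\|_1$ is bounded, and Lemma 4 gives $\liminf\min\mathcal J_n\ge\inf_{\mathcal E_1}\mathcal J$.

It remains to evaluate this infimum. Let $f_0(y)=J_0(\sqrt y)\in\mathcal E_1$, where $J_0$ is the Bessel function. For $f\in\mathcal R$ put $G(s)=f(s^2)-J_0(s)$. This function is even, bounded on $\mathbb R$, of type at most $1$, and $O(s^2)$ at $0$. The Hankel functions satisfy $2J_0=H_0^{(1)}+H_0^{(2)}$ and $H_0^{(1)}(se^{i\pi})=-H_0^{(2)}(s)$. Therefore
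$$\int_0^\infty J_0(s)G(s)\frac{ds}s=\frac12\int_{\mathbb R}H_0^{(1)}(s+i0)G(s)\frac{ds}s=0,$$
because the last integrand is analytic and $O(|s|^{-3/2})$ in the upper half-plane. It follows that $\mathcal J(f)=\mathcal J(f_0)+2\int_0^\infty G^2ds/s\ge\mathcal J(f_0)$. By Lemma 5(ii), the infimum equals $\mathcal J(f_0)$.

The Weber–Schafheitlin formula [17] gives, as $x\downarrow0$,
$$\int_0^\infty J_0(s)^2s^{x-1}ds=\frac{\Gamma(1-x)\Gamma(x/2)}{2^{1-x}\Gamma(1-x/2)^3}=\frac1x+\log2-\gamma+O(x).$$
Hence $\mathcal J(f_0)=2\log2-2\gamma$. ∎

### A.5 Critical boundaries

In this section the $E_j$ are random again.

**Proposition 8 (Thresholds).** *If $p<1/3$ and $\epsilon=F_k(p)$ with $1\le k\le K$, then $T_*<\infty$ almost surely and $T_{\rm CG}\Rightarrow T_*$.*

*Proof.* Put
$$\langle f,g\rangle_n=\sum_{j\le n}Y_jE_jf(Y_j)g(Y_j),\qquad Q_n(q)=\langle q,q\rangle_n-\epsilon\langle1,1\rangle_n.$$
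Then $T_{\rm CG}\le d$ exactly when the minimum of $Q_n$ over $\deg q\le d$, $q(0)=1$ is nonpositive. By (A.2), $T_{\rm CG}\ge k$ eventually.

Let $r$ be the minimizer for $F_k(p)$. Its coefficient $r_k$ of $y^k$ is nonzero, because $F_k<F_{k-1}$. For $mp<1$,
$$S_m:=\sum_{j\le n}Y_j^mE_j=\frac n{1-mp}+n^{mp}\Big(\zeta(mp)+\sum_{j\le n}j^{-mp}(E_j-1)\Big)+O(1).\tag{A.4}$$

**Step 1: degree $k$.** We have $\int(r^2-\epsilon)\,d\nu_p=0$ and $\int ry^a\,d\nu_p=0$ for $1\le a\le k$. So the terms of order $n$ cancel in $Q_n(r)$ and in $\langle r,y^a\rangle_n$.

The standard deviation $\sigma_n$ of $Q_n(r)$ has order $\sqrt n$, $\sqrt{n\log n}$ or $n^\alpha$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. By (A.4), $\langle r,y^a\rangle_n=O_{\mathbb P}(\sigma_n)$. The Gram matrix of $y,\dots,y^k$, divided by $n$, has a positive definite limit. Hence optimizing over degree $k$ changes $Q_n(r)$ by $O_{\mathbb P}(\sigma_n^2/n)=o_{\mathbb P}(\sigma_n)$.

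If $\alpha\le1/2$, the mean of $Q_n(r)$ and the coefficient of each $E_j$ in it are $O(n^\alpha)=o(\sigma_n)$. The central limit theorem gives $\mathbb P(T_{\rm CG}=k)\to1/2$. If $\alpha>1/2$, then (A.4) gives $n^{-\alpha}Q_n(r)\to r_k^2Z_0$ in probability. The variable $Z_0$ has no atoms, so $\mathbb P(T_{\rm CG}=k)\to\mathbb P(Z_0\le0)$.

**Step 2: the case $\alpha+p\le1$.** We show that $\mathbb P(T_{\rm CG}\le k+1)\to1$. For $k<K$ this follows from (A.2). For $k=K$ we have $\alpha\ge(2K+1)/(2K+3)>1/2$. Since $(1-x)^2\le1-x$ on $[0,1]$, the polynomial $q(y)=r(y)(1-y/Y_1)$ satisfies, for each fixed $l$,
$$n^{-\alpha}Q_n(q)\le r_k^2\Big(Z_0-\sum_{j\le l}j^{-\alpha-p}E_j\Big)+o_{\mathbb P}(1).$$
The sum diverges as $l\to\infty$, which proves the claim.

**Step 3: the case $\alpha+p>1$.** Here $k=K$. Fix $l$ and perturb $r$ in the basis
$$\varphi_a=n^{-1/2}y^a\quad(1\le a\le K),\qquad \varphi_m=n^{-(m+1/2)p}y^m\quad(K<m\le K+l).$$
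The Gram matrix of the first group has a positive definite limit. For the second group, $\langle\varphi_m,\varphi_{m'}\rangle_n\to\sum_jj^{-(m+m'+1)p}E_j$, which is also positive definite. The mixed entries tend to zero, because $S_i=O_{\mathbb P}(n^{ip}+n\log n)$ and $(2a+1)p<1<(2m+1)p$.

The linear terms satisfy
$$n^{-\alpha/2}\langle r,\varphi_a\rangle_n\to0,\qquad n^{-\alpha/2}\langle r,\varphi_m\rangle_n\to r_k\sum_jj^{-(K+m+1)p}E_j$$
in probability. Minimizing the quadratic gives
$$n^{-\alpha}\min_{\deg q\le K+l,\ q(0)=1}Q_n(q)\to r_k^2Z_l.$$

The variable $Z_l$ is real analytic in $(E_1,\dots,E_{l+1})$. Its partial derivatives are $j^{-\alpha}\phi(j^{-p})^2$, where $\phi$ is the minimizer, and they cannot all vanish. So $Z_l$ has no atoms, and $\mathbb P(T_{\rm CG}\le K+l)\to\mathbb P(Z_l\le0)$.

Finally, the choice $\phi(x)=\prod_{j\le l}(1-j^px)$ gives $Z_l\le Z_0-\sum_{j\le l}j^{-\alpha}E_j$, which tends to $-\infty$. Thus $T_*<\infty$. ∎

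## Appendix B. Proof details for randomized coordinate descent

### B.1 Energy identities

We condition on $U$, except in Lemma 11 and Section B.4. Write $\langle h\rangle=\sum_i\pi_ih(i)$ for a function $h$ of the index. Put
$$B=I-\Lambda/H,\qquad \Delta_s=V_s-V_{s+1}=\|P_{i_s}v_s\|^2,\qquad \kappa_k(i)=\operatorname{tr}(P_iB^{2k}),\qquad L_k=\operatorname{tr}(\Lambda B^{2k}).$$
Then $\kappa_k(i)$ is nonincreasing in $k$, and $\langle\kappa_k\rangle=L_k/H$. Let $\Pi_s$ be the product of the first $s$ projections in (2), so that $v_s=\Pi_sv_0$.

Write $\mathbb E_X$ for expectation when $v_0$ is a centered complex Gaussian with covariance $X$. The actual model is $\mathbb E=\mathbb E_\Lambda$. On nonnegative quadratic forms in $v_0$, the expectation $\mathbb E_X$ is linear and monotone in $X$. Put $\delta_s=\mathbb E\Delta_s$ and $u_t(i)=\mathbb E_{P_i}V_t\in[0,1]$.

**Lemma 9 (Energy identities).** *The sequence $\delta_s$ is nonincreasing, and $\sum_s\delta_s\le H$. For every $h$,*
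$$\mathbb E\sum_{s<t}h(i_s)\Delta_s=H\langle h(1-u_t)\rangle.\tag{B.1}$$
*With $k=t-1-s$ inside the sums,*
$$V_t=\|B^tv_0\|^2+\sum_{s<t}\Delta_s\kappa_k(i_s)-\Gamma_t-2\mathcal M_t,\tag{B.2}$$
*where*
$$\Gamma_t=\sum_{s<t}\|B^k\Lambda v_s/H\|^2,\qquad \mathcal M_t=\sum_{s<t}\operatorname{Re}\,v_s^*B^{2k}(P_{i_s}-\Lambda/H)v_s.$$
*The terms of $\mathcal M_t$ are martingale differences, and*
$$\mathbb E_X\Gamma_t\le\sum_{s<t}\min\Big(\frac1H,\frac1{2k+1}\Big)\mathbb E_X\Delta_s.\tag{B.3}$$

*Proof.* The map $\mathcal T(X)=\sum_i\pi_i(I-P_i)X(I-P_i)$ advances the covariance by one step. It is an average of orthogonal projections for the Frobenius inner product. So it is self-adjoint with spectrum in $[0,1]$, and $\delta_s=\operatorname{tr}(\Lambda\mathcal T^s\Lambda)/H$ is nonincreasing. Also $\sum_s\delta_s\le\mathbb EV_0=H$.

Since $\mathcal TI=I-\Lambda/H$, we have $\sum_{s<t}\mathcal T^s\Lambda=H(I-\mathcal T^tI)$. Take the trace against $\sum_i\pi_ih(i)P_i$. By self-adjointness $\operatorname{tr}(P_i\mathcal T^tI)=u_t(i)$, and (B.1) follows.

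For (B.2), expand $\|B^k(I-P_{i_s})v_s\|^2-\|B^k(I-\Lambda/H)v_s\|^2$ and sum over $s$. The sum telescopes. For (B.3), use $\|B^{2k}\Lambda/H\|\le\min(1/H,1/(2k+1))$ and the fact that $v_s^*\Lambda v_s/H$ is the conditional mean of $\Delta_s$. ∎

**Lemma 10 (Variance).** *If $h$ is real and $|h|\le1$, then $\operatorname{Var}\big(\sum_{s<t}h(i_s)\Delta_s\big)\le17\operatorname{tr}\Lambda^2$.*

*Proof.* The sum equals $v_0^*Cv_0$, where $C=\sum_{s<t}h(i_s)\Pi_s^*P_{i_s}\Pi_s$. We have $\|C\|\le1$, since $\sum_s\Pi_s^*P_{i_s}\Pi_s\preceq I$. Given the indices, the variance is $\|\Lambda^{1/2}C\Lambda^{1/2}\|_F^2\le\operatorname{tr}\Lambda^2$, and the mean is $\operatorname{tr}(C\Lambda)$.

Put $X_s=\Pi_s\Lambda\Pi_s^*$ and reveal the indices one at a time. The $s$th martingale increment of $\operatorname{tr}(C\Lambda)$ is the centered version of
$$h(i_s)\operatorname{tr}(P_{i_s}X_s)+\operatorname{tr}\big(C'(X_{s+1}-X_s)\big),$$
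where $C'$ is deterministic and $\|C'\|\le1$. With $P=P_{i_s}$, we have $X_{s+1}-X_s=-PX_s-X_sP+PX_sP$. Each of these three matrices has rank at most one, so the displayed quantity is at most $4\|PX_s\|_F$ in modulus. Finally, $\|PX_s\|_F^2\le\|X_s\|_F^2-\|X_{s+1}\|_F^2$. The variance of the martingale is therefore at most $16\operatorname{tr}\Lambda^2$. ∎

**Lemma 11 (Haar rows).** *Let $\chi(i)=\sup_k|\kappa_k(i)-L_k/H|$. The expectation of $\langle\chi^2\rangle$ over $U$ is at most $24\operatorname{tr}\Lambda^2/H^2$.*

*Proof.* Represent the squared moduli in the first row of $U$ as $E_j'/\sum_lE_l'$, with independent exponentials $E'_j$. Put
$$S=\sum_j\lambda_jE_j',\qquad S^*=\max_l\Big|\sum_{j\ge l}\lambda_j(E_j'-1)\Big|.$$
Then
$$\kappa_k(1)-L_k/H=S^{-1}\sum_j\lambda_j(B_{jj}^{2k}-L_k/H)(E_j'-1).$$
The numbers $B_{jj}^{2k}\in[0,1]$ are nondecreasing in $j$. Summation by parts gives $S\chi(1)\le2S^*$. Since $\chi\le1$, also $H\chi(1)\le S\chi(1)+|S-H|\le3S^*$.

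The normalized weights are independent of their sum, which has mean $n$. By symmetry of the rows,
$$\mathbb E\langle\chi^2\rangle=n\,\mathbb E[\pi_1\chi(1)^2]=\mathbb E[S\chi(1)^2]/H\le6\,\mathbb E(S^*)^2/H^2.$$
Doob's inequality gives $\mathbb E(S^*)^2\le4\operatorname{tr}\Lambda^2$. ∎

By Markov's inequality, it suffices to prove the next two propositions for an arbitrary deterministic sequence of unitaries satisfying
$$\langle\chi^2\rangle\le C\operatorname{tr}\Lambda^2/H^2.\tag{B.4}$$

### B.2 The range $0<p<1$

**Proposition 12.** *If $0<p<1$, then $T_{\rm RCD}/n\to\theta$ in probability.*

*Proof.* Here $\operatorname{tr}\Lambda^2=o(H^2)$. Take expectations in (B.2). By (B.1), (B.3) and (B.4), uniformly in $t$,
$$\mathbb EV_t=L_t+\sum_{s<t}\delta_sL_{t-1-s}/H+o(H).$$
Since $H\sim n^{1-p}/(1-p)$, Riemann sums give $L_k/H\to1-\Psi(x)$ when $k/n\to x$. By monotonicity, this is uniform for bounded $x$.

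Let $D_n(x)=\sum_{s<xn}\delta_s/H$, and extend $\Psi$ by zero to the negative axis. The preceding identity becomes
$$2D_n(x)=\Psi(x)+\int\Psi(x-u)\,dD_n(u)+o(1).$$
The function $\Psi$ is continuous, so every Helly limit $\tilde D$ of $D_n$ satisfies $2\tilde D=\Psi+\Psi*\tilde D$. Iterating this equation gives $\tilde D=D$.

By Lemma 10 and $V_0/H\to1$, we obtain $V_{\lfloor xn\rfloor}/V_0\to1-D(x)$ in probability. The claim follows because $V_t$ is nonincreasing and $D$ is strictly increasing. ∎

### B.3 The logarithmic case

Let $p=1$. Then $H=\log n+\gamma+o(1)$, $\operatorname{tr}\Lambda^2\le2$ and $\langle\chi^2\rangle=O(H^{-2})$. Call $t=t_n$ *admissible* if $\log t/\log n\to a\in(0,1)$.

Comparing $L_t=\sum_jj^{-1}(1-1/(jH))^{2t}$ with $\int_0^ne^{-2t/(Hx)}dx/x$ gives, for admissible $t$,
$$L_t=\log\frac{nH}{2t}-\gamma+o(1).\tag{B.5}$$
For all $k$ we also have
$$0\le L_k-L_{k+1}\le\frac2H\sum_jj^{-2}e^{-2k/(jH)}\le\frac C{k+1}.\tag{B.6}$$

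**Proposition 13 (RCD at $p=1$).** *For admissible $t$,*
$$V_t=\frac{L_t(H+V_0)}{H+L_t}+o_{\mathbb P}(1).$$

*Proof.* Put $\bar\kappa=L_t/H$ and $h=\kappa_t-\bar\kappa$. Then $\bar\kappa\to1-a$, $\langle h\rangle=0$ and $|h|\le\chi$. Rewrite (B.2) as
$$(1+\bar\kappa)V_t=\|B^tv_0\|^2+\bar\kappa V_0+R+R'-\Gamma_t-2\mathcal M_t,\tag{B.7}$$
where
$$R=\sum_{s<t}\Delta_sh(i_s),\qquad R'=\sum_{s<t}\Delta_s(\kappa_{t-1-s}-\kappa_t)(i_s)\ge0.$$
The first term on the right of (B.7) has mean $L_t$ and variance $\operatorname{tr}(\Lambda^2B^{4t})\le H^2/t\to0$. It remains to show that the last four terms are $o_{\mathbb P}(1)$.

**Step 1: the terms $R'$ and $\Gamma_t$.** Fix $0<\eta\le1/2$ and $M\ge1$, and let $m=\lceil\eta t\rceil$.

For $s<m$, bound $\kappa_{t-1-s}$ by $\kappa_{t-m}$. By (B.1) and (B.6), these terms contribute at most $L_{t-m}-L_t\le C\eta$ to $\mathbb ER'$.

For $s\ge m$, use $\kappa_{t-1-s}-\kappa_t\le(L_{t-1-s}-L_t)/H+2\chi$, and split $\chi$ at the level $M/H$. We have $\delta_s\le\delta_m$ and, by (B.6), $\sum_{k<t}(L_k-L_t)\le Ct$. By (B.1), the part where $\chi>M/H$ contributes at most $2H\langle\chi\mathbf 1_{\chi>M/H}\rangle\le C/M$. Altogether,
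$$\mathbb ER'\le C\big(\eta+1/M+Mt\delta_m/H\big).\tag{B.8}$$

Monotonicity of $\delta_s$ gives $\delta_m\le H/m$, so $\mathbb ER'=O(1)$. Also $\mathbb E|R|\le H\langle\chi\rangle=O(1)$ and $\mathbb E\Gamma_t\le1$. Taking expectations in (B.7),
$$\mathbb EV_t=\frac{2HL_t}{H+L_t}+O(1).$$
Apply this at $t$ and at $\lfloor t/2\rfloor$. The two values differ by $O(1)$, so $t\delta_t=O(1)$ for every admissible $t$. Inserting this bound in (B.8) shows that $\mathbb ER'\to0$. By (B.3),
$$\mathbb E\Gamma_t\le H/t+t\delta_{\lfloor t/2\rfloor}/H\to0.$$

**Step 2: the term $R$.** Write $h=h'+h''$ with $h'=h\mathbf 1_{|h|\le H^{-1/2}}$. By Lemma 10, the part of $R$ containing $h'$ has variance $O(1/H)$. By (B.1),
$$\mathbb E\sum_{s<t}\Delta_s|h''(i_s)|\le H^{3/2}\langle h^2\rangle=O(H^{-1/2}).\tag{B.9}$$
Hence $R=\mathbb ER+o_{\mathbb P}(1)$.

To estimate the mean, put $\bar u=2\bar\kappa/(1+\bar\kappa)\in[0,1]$. Applying $\mathbb E_{P_i}$ to (B.7) gives
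$$(1+\bar\kappa)(u_t(i)-\bar u)=h(i)+\mathbb E_{P_i}[R+R'-\Gamma_t].$$
Average the absolute values over $i$, using $\sum_i\pi_iP_i=\Lambda/H$. This gives
$$\langle|u_t-\bar u|\rangle\le\langle|h|\rangle+\frac1H\mathbb E\Big[\sum_{s<t}\Delta_s|h(i_s)|+R'+\Gamma_t\Big]=O(1/H).$$
Now use (B.1), $\langle h\rangle=0$ and $|u_t-\bar u|\le1$:
$$|\mathbb ER|=H|\langle h(u_t-\bar u)\rangle|\le H\langle h^2\rangle^{1/2}\langle|u_t-\bar u|\rangle^{1/2}=O(H^{-1/2}).$$

**Step 3: the martingale.** Put $\delta_s'=\mathbb E_{\Lambda^2}\Delta_s$, so that $\sum_s\delta_s'\le2$. Apply $\mathbb E_{\Lambda^2}$ to (B.7). Since $\Lambda^2\preceq\Lambda$, Step 1 and (B.9) show that $R'$, $\Gamma_t$ and the $h''$ part of $R$ contribute $o(1)$. The $h'$ part contributes at most $2H^{-1/2}$, and $\operatorname{tr}(\Lambda^2B^{2t})\to0$. Hence
$$\mathbb E_{\Lambda^2}V_t\to\frac{1-a}{2-a}\sum_{j\ge1}j^{-2}.$$
The same limit holds with $\lceil\eta t\rceil$ in place of $t$. For each fixed $\eta$, it follows that
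$$\sum_{\eta t\le s<t}\delta_s'\to0.\tag{B.10}$$

Let $\hat a=a_{i_s}/\|a_{i_s}\|$, $w=\Pi_s^*\hat a$ and $w'=\Pi_s^*B^{2k}\hat a$, where $k=t-1-s$. Both $w$ and $w'$ have norm at most $1$ and are independent of $v_0$. The second moment of the $s$th term of $\mathcal M_t$ is at most
$$\mathbb E\,|w^*v_0|^2|w'^*v_0|^2\le2\,\mathbb E\big[(w^*\Lambda w)(w'^*\Lambda w')\big]\le2\big(\mathbb E\,w^*\Lambda^2w\big)^{1/2}\big(\mathbb E\,w'^*\Lambda^2w'\big)^{1/2}.$$
The first inequality is the Gaussian fourth-moment formula. The second uses $w^*\Lambda w\le\|\Lambda w\|$, the same bound for $w'$, and Cauchy–Schwarz.

Now $\mathbb E\,w^*\Lambda^2w=\delta_s'$, and
$$\mathbb E\,w'^*\Lambda^2w'=\operatorname{tr}\big(B^{4k}\Lambda\,\mathcal T^s(\Lambda^2)\big)/H\le\min\Big(\delta_s',\frac2{4k+1}\Big).$$
By Cauchy–Schwarz and (B.10),
$$\mathbb E\mathcal M_t^2\le C\sum_{s<\eta t}\sqrt{\delta_s'/t}+2\sum_{\eta t\le s<t}\delta_s'\le C\sqrt\eta+o(1).$$
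Letting $\eta\downarrow0$ completes the proof. ∎

### B.4 The summable case

**Proposition 14.** *Theorem 1(3) holds.*

*Proof.* We first show that the limiting times are finite. The choice $q(x)=\prod_{j\le d}(1-x/\lambda_j)$ shows that $M_{d,\infty}\to0$.

The limiting random projection has mean $\Lambda/H$, where now $H=\sum_{j\ge1}\lambda_j$. So (B.2) also holds in $\ell^2$. Since $B^k\to0$ strongly and $\sum_s\Delta_s\le V_0$, dominated convergence gives $\mathbb EV_t\to0$. Thus $V_t\to0$ almost surely, by monotonicity.

Next, ties have probability zero. For $d\ge1$, $M_{d,\infty}$ is a positive real-analytic function of $E_1$ that tends to $0$ as $E_1\to\infty$. So it equals $\epsilon$ with probability zero. Given the projections, $V_t-\epsilon V_0$ is a nonzero quadratic form in a nondegenerate Gaussian vector, because $\Pi_t$ is the identity on a subspace of finite codimension. It too vanishes with probability zero.

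Finally, $M_{d,n}\to M_{d,\infty}$ almost surely, since the finite Gram matrices converge. For any fixed number of distinct indices, the vectors $\sqrt n\,a_i$ converge jointly in law in $\ell^2$ to independent copies of $v_0$. Indeed, finitely many entries of $\sqrt n\,U$ are asymptotically independent Gaussians, and the expected squared norm beyond coordinate $J$ is at most $\sum_{j>J}\lambda_j$.

All moments of $\|\sqrt n\,a_i\|$ are bounded, and $\pi_i=\|\sqrt n\,a_i\|^2/(nH)$. Hence repeated indices among the first $t$ draws have probability $O(1/n)$, and the sampled vectors converge in law to independent size-biased copies. They are independent of $(g_j)$. The continuous mapping theorem and the absence of ties give the joint convergence. ∎

### B.5 Completion

For $0<p<1$, Proposition 12 gives the RCD asymptotics. Proposition 6 with $d=\lfloor xn^{p/(p+2)}\rfloor$ gives
$$M_{d,n}\to\Phi_p\Big(\frac4{p+2}I_p^{-p/2}x^{1+p/2}\Big).$$
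The limit is below $\epsilon$ for $x>c(p,\epsilon)$ and above $\epsilon$ for $x<c(p,\epsilon)$. This proves (1a). Part (1b) follows from (A.2), and part (1c) from Proposition 8.

For $p=1$, we have $V_0=\log n-\log W+o(1)$. With $d=\lfloor xn^{(1-\epsilon)/3}\rfloor$, Proposition 7 gives
$$V_0(M_{d,n}-\epsilon)\to\log\frac9{2x^3}-2\gamma+\epsilon\log W.$$
The limit changes sign at $x^3=\frac92e^{-2\gamma}W^\epsilon$, which gives the CG formula.

For RCD take $t=\lfloor xn^{1-b}\log n\rfloor$, which is admissible. By Proposition 13,
$$V_t-\epsilon V_0=\frac{H+(1-\epsilon)V_0}{H+L_t}\,(L_t-L^*)+o_{\mathbb P}(1),\qquad L^*=\frac{\epsilon HV_0}{H+(1-\epsilon)V_0}.$$
The prefactor tends to a positive constant. Expanding in $V_0-H\to-\gamma-\log W$ gives
$$L^*=b(\log n+\gamma)-b'(\gamma+\log W)+o(1).$$
By (B.5), $L_t=b\log n-\log(2x)-\gamma+o(1)$. Thus the limit of $L_t-L^*$ changes sign at $x=\frac12e^{-\gamma(1+b-b')}W^{b'}$. Since $V_t$ is nonincreasing and $W$ has no atoms, this proves the RCD formula and completes part (2).

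Part (3) is Proposition 14. ∎
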